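\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\setlist{itemsep=2pt,topsep=3pt}

\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Hs}{\mathbf{H}^\star}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pj}{\boldsymbol{\Pi}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lcum}{\mathcal{L}_{\mathrm{cum}}}
\newcommand{\Lp}{\mathcal{L}_{\mathrm{pair}}}
\newcommand{\Kb}{\mathcal{K}_\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
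\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Where the Gradient Vanishes:\\ Global Landscapes of Spectral Losses for\\ Learned Kohn--Sham Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks that predict Kohn--Sham Hamiltonians are judged by the eigenpairs of their output, and are increasingly trained through them. The recently proposed cumulative local density of states (LDOS) loss identifies every non-degenerate Hamiltonian, and its gradient does not fade when one level is displaced with its orbital held fixed. We ask whether descent on such a loss actually reaches the reference. For the LDOS it need not. The loss has a spurious local minimum for H$_2$ at every bond length once the smoothing is small, has spurious minima in every Gaussian basis with two $p$ shells on an atom, and can have exponentially many. Our main theorem shows that all of these disappear when the same quantity is compared at \emph{pairs} of points. The resulting loss has a closed form and is not convex, yet the reference is its only critical point, for every Hamiltonian, smoothing width and energy grid. It also satisfies a global Polyak--\L{}ojasiewicz inequality whose constant is independent of the number of orbitals, of the HOMO--LUMO gap and of all level spacings. With the full energy axis, smoothing $\sigma$ and spectra in an interval of width $W$, gradient descent with eigenvalue clipping reduces the loss by a factor $\delta$ in $\tilde O((W/\sigma)^3)\log(1/\delta)$ steps, from any start and at any system size. The proof rests on an exact identity that exhibits one direction along which the errors of the Fermi--Dirac density matrices at all chemical potentials decrease together.
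\end{abstract}

\section{Introduction}
\label{sec:intro}

A Kohn--Sham calculation ends with one symmetric matrix, from whose eigenpairs the orbital energies, the orbitals and the density are read. Hamiltonian networks predict this matrix from the geometry and so avoid the self-consistent iteration \citep{schutt2019,yu2023}. Accurate entries do not by themselves give accurate eigenpairs, and much recent progress has come from losses that reflect how the prediction will be used \citep{li2025,eberhard2026,sun2026}.

\citet{sun2026} propose to diagonalize the prediction and match its \emph{cumulative LDOS}, the density at a point of all states below an energy $E$. Fine-tuning with this loss lowers gap errors on the QH9 benchmark by 49--79\%. They prove that the cumulative LDOS determines a non-degenerate Hamiltonian, and that a single displaced level with a frozen orbital feels a restoring force that does not decay with distance. They describe their analysis as a diagnostic rather than a guarantee, and they name training from scratch as a next step.

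That step needs a global statement. Far from the reference, all levels and orbitals are wrong at once. Levels must cross, orbitals must rotate into one another, and the pulls from different energies may cancel. A loss with a unique zero can still have many other minima, and a pull that is strong for one level can become weak as the spectrum fills in. We therefore ask: \emph{is there an energy-resolved loss whose gradient leads to the reference from everywhere, at a rate that does not deteriorate with the size of the system?}

The cumulative LDOS is not such a loss. It records the squares of the orbitals, and a prediction with the wrong nodes can sit at the bottom of a well of its own. The smallest example is H$_2$ with the bonding and antibonding orbitals exchanged. The remedy is to keep the products $\psi_i(\rv)\psi_i(\rv')$, that is, the whole energy-resolved density matrix. One might expect this to remove only the traps caused by signs, since the loss remains a sum of non-convex terms, one per energy. We prove that it removes every trap and every saddle point, with bounds that never mention the number of orbitals.

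The paper makes three contributions.
\begin{itemize}
\item \textbf{Problem.} The cumulative LDOS loss has spurious local minima. They survive fine discretization and a small element-wise term (Theorem~\ref{thm:traps}).
\item \textbf{Solution.} The two-point loss has exactly one critical point and obeys a size-independent gradient inequality, with no assumption on gaps or degeneracies (Theorem~\ref{thm:main}). Uniqueness of the critical point extends to a large class of matrix divergences (Proposition~\ref{prop:monge}).
\item \textbf{Results and implications.} We obtain global convergence for gradient flow and gradient descent on the matrix, for overparameterized networks, and, after reweighting the gradient, for realizable linear models of any capacity (Theorem~\ref{thm:train}).
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}. The paper is theoretical and reports no experiments.

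\section{Background}
\label{sec:background}

\paragraph{Notation.}
We fix $n$ linearly independent real Gaussian-type basis functions with overlap matrix $\mathbf S$, and work with their orthonormalization $\boldsymbol\chi(\rv)=\mathbf S^{-1/2}\boldsymbol\phi(\rv)$. An atomic-orbital Hamiltonian $\mathbf H_{\mathrm{AO}}$ becomes the symmetric matrix $\mathbf S^{-1/2}\mathbf H_{\mathrm{AO}}\mathbf S^{-1/2}$. The prediction $\Hm$ has orthonormal eigenpairs $(\lambda_i,\uv_i)$ and orbitals $\psi_i=\boldsymbol\chi^\top\uv_i$. The reference $\Hs$ has eigenpairs $(\eps_j,\vv_j)$. Eigenvalues are listed in increasing order, and $\Dl=\Hm-\Hs$. Matrix norms, inner products and gradients are those of Frobenius, and $\log$ is the natural logarithm.

\paragraph{Overlaps.}
The numbers $\pi_{ij}=(\uv_i^\top\vv_j)^2$ form a doubly stochastic matrix \citep{hoffman1953}. For every function $f$,
\begin{equation}
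\uv_i^\top\big(f(\Hm)-f(\Hs)\big)\vv_j=\big(f(\lambda_i)-f(\eps_j)\big)\,\uv_i^\top\vv_j .
\label{eq:mixed}
\end{equation}
Hence $\|f(\Hm)-f(\Hs)\|^2=\sum_{ij}(f(\lambda_i)-f(\eps_j))^2\pi_{ij}$. The choice $f(x)=x$ gives $\|\Dl\|^2$, which up to normalization is the squared wavefunction-alignment loss (WALoss) of \citet{li2025}.

\paragraph{The cumulative LDOS loss.}
Let $\Phi$ be the standard normal distribution function and $\sigma>0$. \citet{sun2026} define $N[\Hm](\rv,E)=\sum_i\psi_i(\rv)^2\,\Phi((E-\lambda_i)/\sigma)$ and train on a sampled form of
\[
\Lcum(\Hm)=\int_J\int_{\R^3}\big(N[\Hm](\rv,E)-N[\Hs](\rv,E)\big)^2\,a(\rv)\,d\rv\,dE,
\]
where $J$ is a bounded open energy window and $a$ is a bounded positive weight. We use two facts from their Appendix~B.
\begin{itemize}
\item[(F1)] For distinct $\lambda_k$, the functions $E\mapsto\Phi((E-\lambda_k)/\sigma)$ are linearly independent on $J$.
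\item[(F2)] If $\Hs$ has simple spectrum, then $\Lcum(\Hm)=0$ only for $\Hm=\Hs$.
\end{itemize}

\section{Landscapes of Spectral Losses}
\label{sec:method}

We first locate the points at which descent on $\Lcum$ stops (Sec.~\ref{sec:traps}). They suggest a change of observable (Sec.~\ref{sec:loss}), for which we then determine the whole landscape (Sec.~\ref{sec:props}).

\subsection{Where descent stops}
\label{sec:traps}

A \emph{trap} of a continuous loss is a compact set $B$, not containing $\Hs$, with an interior point at which the loss is strictly below its minimum over $\partial B$. A trap contains a local minimizer, and no path of non-increasing loss from near that point leaves it.

\begin{theorem}[Traps of the cumulative LDOS loss]
\label{thm:traps}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \emph{H$_2$ at every bond length.} Take two identical $s$-type Gaussians at any positive distance, and $a=1$. Let $\Hs$ respect the exchange of the two atoms and have two distinct eigenvalues in $J$. For all small $\sigma$, the matrix obtained from $\Hs$ by exchanging the bonding and antibonding orbitals lies in a trap.
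\item \emph{Split-valence bases.} Suppose some atom carries two $p$ shells, as C, N, O and F do in def2-SVP. For every geometry and every $\sigma$, $J$ and $a$, there is a nonempty open set of references for which $\Lcum$ has a trap.
\item \emph{Exponentially many.} Place identical $s$-type Gaussians at $t\mathbf x_1,\dots,t\mathbf x_n$, with distinct $\mathbf x_\mu$, and let $a=1$. Fix any $\Hs$ with simple spectrum whose nonzero off-diagonal entries form a connected graph. For all large $t$, $\Lcum$ has at least $2^{n-1}-1$ disjoint traps.
\end{enumerate}
When $\Hs$ has simple spectrum, the loss is positive throughout each trap.
\end{theorem}

A trap remains one under any perturbation of the loss that is uniformly small on $B$. These traps therefore persist under sufficiently fine quadrature in space and energy. They also persist in the training objective $\mathcal L_{\mathrm{elem}}+w\Lcum$, for any continuous element-wise loss and all large $w$.

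\subsection{From the LDOS to the two-point function}
\label{sec:loss}

All three constructions use the fact that $N$ sees an orbital only through its square. We replace it by the energy-resolved density matrix
\[
N[\Hm](\rv,\rv',E)=\sum_i\psi_i(\rv)\psi_i(\rv')\,s\big((E-\lambda_i)/\sigma\big).
\]
The step $s$ is either \emph{Gaussian}, $s=\Phi$, or \emph{Fermi--Dirac}, $s(x)=1/(1+e^{-x})$. For the Gaussian step, setting $\rv'=\rv$ returns the cumulative LDOS. Energies are weighted by a measure $m$. It is either a nonzero finite positive measure, such as a window or a grid, or Lebesgue measure on $\R$, which we call the \emph{full axis}.

\begin{definition}[Two-point cumulative loss]
\[
\Lp(\Hm)=\int\!\!\iint\big(N[\Hm](\rv,\rv',E)-N[\Hs](\rv,\rv',E)\big)^2\,d\rv\,d\rv'\,m(dE).
\]
\end{definition}

Put $f_E(x)=s((x-E)/\sigma)$, so that $N[\Hm]=\boldsymbol\chi(\rv)^\top(\Id-f_E(\Hm))\boldsymbol\chi(\rv')$. Orthonormality and \eqref{eq:mixed} give
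\begin{equation}
\Lp(\Hm)=\int\|f_E(\Hm)-f_E(\Hs)\|^2\,m(dE)=\sum_{i,j}c(\lambda_i,\eps_j)\,\pi_{ij},
\label{eq:closed}
\end{equation}
where $c(x,y)=\int(f_E(x)-f_E(y))^2\,m(dE)$. No spatial grid is needed: after diagonalization, one matrix product gives all the $\pi_{ij}$. On the full axis $c(x,y)=c(x-y)$, with
\begin{equation}
c(x)=\begin{cases}
x\erf\frac{x}{2\sigma}+\frac{2\sigma}{\sqrt\pi}\big(e^{-x^2/4\sigma^2}-1\big)&\text{(Gaussian)},\\[2pt]
x\coth\frac{x}{2\sigma}-2\sigma&\text{(Fermi--Dirac)}.
\end{cases}
\label{eq:c}
\end{equation}
The first line is the one-level mismatch computed by \citet{sun2026}. Near $\Hs$, the full-axis loss weights the squared error entry $(\vv_j^\top\Dl\vv_l)^2$ by $c(\omega)/\omega^2$, where $\omega=\eps_j-\eps_l$. This is of order $1/(\sigma+|\omega|)$, so the loss keeps the emphasis on close levels that distinguishes $\Lcum$ from WALoss.

\begin{remark}[The loss is not convex]
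\label{rem:nonconvex}
Take the single energy $E=0$, $\Hs=\Id-1.05\,\vv\vv^\top$ and $\Hm=\Id-1.05\,\uv\uv^\top$, with unit vectors $\uv,\vv\in\R^2$ at $30^\circ$. Their midpoint is positive definite. As $\sigma\to0$, the loss tends to $1/2$ at $\Hm$ and to $1$ at the midpoint, so walking straight to the reference goes uphill. The full-axis loss is not convex for small $\sigma$ either. For $\Hs=\diag(1,-1)$ and $\Hm$ equal to $h\Hs$ rotated by $\theta/2$, with $h>1$, it tends to $2h-2\cos\theta$. In the plane with polar coordinates $(h,\theta)$, this has an indefinite Hessian wherever $\sin\theta\ne0$.
\end{remark}

\subsection{Theoretical properties}
\label{sec:props}

\begin{theorem}[Global landscape of the two-point loss]
\label{thm:main}
Let $n$, $\Hs$ and $\sigma>0$ be arbitrary, and take either step and any energy measure $m$ as above. Let $I$ be a compact interval of length $W$ containing the spectrum of $\Hs$.
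\begin{enumerate}[label=(\roman*)]
\item \emph{One critical point.} $\nabla\Lp(\Hm)=0$ if and only if $\Hm=\Hs$.
\item \emph{Size-independent gradient domination.} There is a constant $\kappa$, depending only on $s$, $\sigma$, $m$ and $I$, such that every $\Hm$ with spectrum in $I$ satisfies
\begin{equation}
\|\nabla\Lp(\Hm)\|^2\ \ge\ \Lp(\Hm)/\kappa .
\label{eq:PL}
\end{equation}
\end{enumerate}
Now take the full axis, assume that $I$ contains $[\eps_1-3\sigma,\eps_n+3\sigma]$, and put $R=W/\sigma\ge6$.
\begin{enumerate}[label=(\roman*),start=3]
\item \emph{Explicit constants, and no plateau at large error.} Inequality \eqref{eq:PL} holds with
\[
\kappa=2\,WR^2\quad\text{(Fermi--Dirac)},\qquad \kappa=250\,WR^2\log R\quad\text{(Gaussian)}.
\]
If the spectrum of $\Hm$ is not contained in $I$, then $\|\nabla\Lp(\Hm)\|\ge3/4$.
\item \emph{The loss bounds the properties.} Let $\Pj$ and $\Pj^\star$ project onto the $n_o$ lowest predicted and reference orbitals, and let $\gamma=\eps_{n_o+1}-\eps_{n_o}$ be the reference gap. Every $\Hm$ satisfies
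\[
\sum_i c(\lambda_i-\eps_i)\le\Lp(\Hm),\qquad c(\gamma/2)\,\|\Pj-\Pj^\star\|^2\le\Lp(\Hm).
\]
If its spectrum lies in $I$, then also $\|\Dl\|^2\le6W\Lp(\Hm)$.
\end{enumerate}
\end{theorem}

The theorem and its proof carry over to complex Hermitian matrices, with adjoints in place of transposes and real parts of inner products. It thus applies at each $k$-point of a periodic system. Part~(i) is a special case of a general principle.

\begin{proposition}[Order-preserving costs have one critical point]
\label{prop:monge}
Let $c(x,y)$ be defined for $x,y$ in an open interval and be $C^1$ in $x$. Suppose that $b=\partial_xc$ is strictly decreasing in $y$ and that $b(x,x)=0$. Then, among matrices with spectrum in that interval, $\Hs$ is the only critical point of $\Hm\mapsto\sum_{ij}c(\lambda_i,\eps_j)\pi_{ij}$.
\end{proposition}

The hypothesis is preserved by sums, so squared WALoss may be added to $\Lp$ with any weight. It holds for $c(x-y)$ with any strictly convex $C^1$ function $c$ that is minimal at $0$. On positive definite matrices it holds for the divergences of \citet{petz1986}, $c(x,y)=yf(x/y)$, whenever $f$ is $C^1$ and strictly convex with $f'(1)=0$. Operator convexity is not required.

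The quantitative statements need a direction of descent, and by Remark~\ref{rem:nonconvex} it cannot in general be $-\Dl$. For $\beta>0$, let $\Kb$ be the self-adjoint map that multiplies entry $(i,k)$ of a matrix, written in the eigenbasis of the \emph{prediction}, by
\[
K(\lambda_i-\lambda_k),\qquad K(\omega)=\frac{\beta\omega}{2}\coth\frac{\beta\omega}{2},\quad K(0)=1 .
\]
The direction $-\Kb\Dl$ rotates distant levels faster than $-\Dl$ does. We write $Dg(\Hm)[\Xm]$ for the derivative of the matrix function $g$ at $\Hm$ in the direction $\Xm$.

\begin{proposition}[A common descent direction]
\label{prop:identity}
Let $g(x)=1/(1+e^{-\beta(x-t)})$ for any $t\in\R$. For every function $f$,
\begin{equation}
\begin{split}
\big\langle f(\Hm)-f(\Hs),\,Dg(\Hm)[\Kb\Dl]\big\rangle
={}&\sum_{i,j}g'(\lambda_i)\big(f(\lambda_i)-f(\eps_j)\big)(\lambda_i-\eps_j)\,\pi_{ij}\\
&+\frac\beta2\sum_{j,l}\big(f(\eps_j)-f(\eps_l)\big)(\eps_j-\eps_l)\big(\vv_j^\top g(\Hm)\vv_l\big)^2 .
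\end{split}
\label{eq:identity}
\end{equation}
If $f$ is non-decreasing, every term on the right is nonnegative.
\end{proposition}

\paragraph{Implications.}
With $f=g$, the left side of \eqref{eq:identity} is half the derivative of $\|g(\Hm)-g(\Hs)\|^2$ along $\Kb\Dl$. The direction does not depend on $t$, so it reduces the Fermi--Dirac density-matrix error at every chemical potential at once. The pulls from different energies therefore cannot cancel. The first sum in \eqref{eq:identity} is what the derivative would be if each pair $(\lambda_i,\eps_j)$ were a separate one-level problem of weight $\pi_{ij}$. The second collects the effects of non-commutativity, and it has the favourable sign. A Gaussian step is a mixture of Fermi--Dirac steps whose negative part is exponentially small, which accounts for its extra logarithm.

\section{Training Guarantees}
\label{sec:train}

A training set is treated as one block-diagonal matrix with a block per molecule. Its loss is the sum of the molecular losses. Since $\kappa$ does not depend on the dimension, it does not depend on the number of molecules either.

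\begin{theorem}[Global convergence]
\label{thm:train}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{Gradient flow.} Take any energy measure and any $\Hm_0$, and let $I$ contain the spectra of $\Hm_0$ and $\Hs$. The flow $\dot\Hm=-\nabla\Lp(\Hm)$ converges to $\Hs$, and $\Lp(\Hm_t)\le e^{-t/\kappa}\Lp(\Hm_0)$.
\end{enumerate}
In the remaining parts take the full axis, with $I$, $R$ and $\kappa$ as in Theorem~\ref{thm:main}(iii).
\begin{enumerate}[label=(\alph*),start=2]
\item \emph{Gradient descent.} Start from any $\Hm_0$ with spectrum in $I$. At each step, form $\Hm-\sigma\nabla\Lp(\Hm)$ and clip its eigenvalues to $I$. Then $\Lp(\Hm_t)\le(1-\sigma/2\kappa)^t\Lp(\Hm_0)$. Reducing the loss by a factor $\delta$ takes at most $\lceil4R^3\log(1/\delta)\rceil$ steps for the Fermi--Dirac step and $\lceil500R^3\log R\,\log(1/\delta)\rceil$ for the Gaussian step.
\item \emph{Overparameterized networks.} Let $\theta\mapsto\Hm(\theta)$ be $C^2$, with arbitrary initial loss $L_0$ at $\theta_0$. Suppose that $\|D\Hm(\theta)^\top\Ym\|^2\ge\tau\|\Ym\|^2$ for all block-diagonal symmetric $\Ym$, and for all $\theta$ in a ball around $\theta_0$ of radius greater than $\tau^{-1/2}(2\sqrt{\kappa L_0}+\frac43L_0)$, where $\tau>0$. Then gradient flow in $\theta$ converges to a point with $\Hm(\theta)=\Hs$. It reaches loss $\delta L_0$ by time $(2L_0+\kappa\log(1/\delta))/\tau$.
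\item \emph{Linear models of any capacity.} For each molecule $z$, let $\Hm_z(\theta)$ be affine in $\theta$, with linear part $\mathbf J_z$ of operator norm at most $M$. Let $\Theta$ be a closed convex set on which all predicted spectra lie in $I$. Suppose that some $\theta^\star\in\Theta$ reproduces every reference. Put $\beta=1/\sigma$ (Fermi--Dirac) or $\beta=\sqrt{40\log R}/\sigma$ (Gaussian), $\Lambda^2=1+\beta^2W^2/4$ and $\eta=\sigma/(4M^2\Lambda^2)$. For any $\theta_0\in\Theta$ and any sequence of molecules $z_t$, the iteration
\[
\theta_{t+1}=\operatorname{Proj}_\Theta\Big(\theta_t-\eta\,\mathbf J_{z_t}^\top\Kb\nabla\Lp\big(\Hm_{z_t}(\theta_t)\big)\Big)
\]
satisfies $\sum_{t\ge0}\Lp(\Hm_{z_t}(\theta_t))\le8M^2\Lambda^2\|\theta_0-\theta^\star\|^2/\sigma$.
\end{enumerate}
\end{theorem}

Part~(d) allows shared weights, distance cutoffs and training of the last layer alone. Its only change to backpropagation is one entry-wise product in an eigenbasis that has already been computed. For independent, identically distributed molecules, it bounds the expected loss on a fresh molecule, averaged over the first $T$ iterates, by $O(1/T)$.

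\section{Related Work}
\label{sec:related}

\paragraph{Losses for Hamiltonian prediction.}
WALoss \citep{li2025} is a convex measure of the error in the reference eigenbasis. \citet{eberhard2026} derive leading-order bounds on observables from errors in an orthonormal basis, and supervise the density matrix at the ground-state occupation. The closest work is \citet{sun2026}, to whom we owe the idea of a cumulative energy-resolved loss. Their gradient statement concerns one level with a fixed orbital. Theorem~\ref{thm:main} provides its counterpart for arbitrary errors, and Theorem~\ref{thm:traps} shows that the observable has to change for this to be true. We know of no earlier global landscape theorem for an energy-resolved loss.

\paragraph{Non-convex matrix landscapes.}
\citet{jain2017} prove global convergence for $\|\mathbf U^2-\mathbf M\|^2$ on positive definite matrices. A loss built from one monotone function is convex after a change of variable, whereas the terms of \eqref{eq:closed} each call for a different one. For many-body Hamiltonian learning, \citet{shukla2026} prove a local Polyak--\L{}ojasiewicz inequality for a score-matching loss, which can have spurious minima. \citet{salazar2026} shows that second-order stationary measurements are optimal for a class of measured quantum divergences. There the variable is the measurement, and non-optimal critical points do occur.

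\paragraph{Sources of the techniques.}
With the eigenvalues frozen, \eqref{eq:closed} is an assignment objective on the orthogonal group of the kind studied by \citet{brockettwong1991}; see also \citet{brockett1991}. The test direction in the proof of Proposition~\ref{prop:monge} is a Toda-type flow, and its sign is a form of the monotonicity studied by \citet{lagarias1991}. The addition formula for $\tanh$ that underlies Proposition~\ref{prop:identity} also underlies the positive commutators of \citet{kato1991}. Once the landscape is known, Theorem~\ref{thm:train} follows established arguments: those of \citet{polyak1963} for (a) and (b), of \citet{oymak2019} for (c), and of \citet{kakade2011} for (d).

\section{Conclusion}
\label{sec:conclusion}

An observable can determine a Hamiltonian and still fail to guide descent to it, and the cumulative LDOS is an example. Comparing the same quantity at pairs of points gives a loss with a single critical point, whose gradient controls the error with constants that do not grow with the system. The loss handles degenerate spectra and needs no spatial quadrature. Appendix~\ref{app:limits} lists what remains open.

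\appendix
\section{Proofs and Additional Theory}
\label{app:proofs}

We use the Daleckii--Krein formula \citep[Ch.~V]{bhatia1997}. For a $C^1$ function $f$, the map $Df(\Hm)$ multiplies entry $(i,k)$, in the eigenbasis of $\Hm$, by the divided difference $f^{[1]}(\lambda_i,\lambda_k)$. This equals $f'(\lambda_i)$ when $\lambda_i=\lambda_k$. Subscripts $i,k$ on a matrix refer to this eigenbasis. Brackets denote commutators. For symmetric $\mathbf A$, the map $\Ym\mapsto[\mathbf A,\Ym]$ is self-adjoint. We abbreviate $L=\Lp(\Hm)$ and $\Gm=\nabla\Lp(\Hm)$.

\subsection{Critical points}

\paragraph{Proof of Proposition~\ref{prop:monge}.}
Here $\Gm$ denotes the gradient of the function in the proposition, which equals $\sum_j\vv_j^\top c(\Hm,\eps_j)\vv_j$. Put $\mathbf B_t=\sum_jb(t,\eps_j)\vv_j\vv_j^\top$. A divided difference is an average of the derivative, so
\begin{equation}
G_{ik}=\int_0^1\uv_i^\top\mathbf B_{\lambda_k+\vartheta(\lambda_i-\lambda_k)}\,\uv_k\,d\vartheta,
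\qquad\text{and in particular}\qquad
G_{ii}=\sum_jb(\lambda_i,\eps_j)\,\pi_{ij}.
\label{eq:grad}
\end{equation}

Define $\Ym$ by $Y_{ik}=|\lambda_i-\lambda_k|\,\Delta_{ik}$, and let $\Pm_t=\sum_{\lambda_i\le t}\uv_i\uv_i^\top$. Up to its endpoints, the indicator of the interval between $\lambda_i$ and $\lambda_k$ is $(\mathbf 1_{\lambda_i\le t}-\mathbf 1_{\lambda_k\le t})^2$. Therefore \eqref{eq:grad} gives
\[
\langle\Gm,\Ym\rangle=\int_{\lambda_1}^{\lambda_n}\big\langle[\Pm_t,\mathbf B_t],[\Pm_t,\Dl]\big\rangle\,dt .
\]
Now $[\Pm_t,\Dl]=-[\Pm_t,\Hs]$, and both $\mathbf B_t$ and $\Hs$ are diagonal in the reference eigenbasis. Hence
\[
\langle\Gm,\Ym\rangle=\int_{\lambda_1}^{\lambda_n}\sum_{j,l}\big(b(t,\eps_l)-b(t,\eps_j)\big)(\eps_j-\eps_l)\big(\vv_j^\top\Pm_t\vv_l\big)^2\,dt .
\]
The coefficient of each square is positive when $\eps_j\ne\eps_l$, and zero otherwise.

If $\Gm=0$, it follows that $\Pm_t$ commutes with $\Hs$ for almost every $t$. Each nontrivial value of $\Pm_t$ is taken on an interval of positive length, so $\Hm$ commutes with $\Hs$. In a common eigenbasis, a vector with eigenvalues $\lambda$ and $\eps$ has diagonal gradient entry $b(\lambda,\eps)$. This vanishes only if $\lambda=\eps$, so $\Hm=\Hs$. Conversely, \eqref{eq:grad} gives $\Gm=0$ at $\Hm=\Hs$. \qed

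\paragraph{Proof of Theorem~\ref{thm:main}(i).}
For the cost in \eqref{eq:closed},
\begin{equation}
b(x,y)=2\int f_E'(x)\big(f_E(x)-f_E(y)\big)\,m(dE).
\label{eq:b}
\end{equation}
Since $f_E'>0$ everywhere, $b$ is strictly decreasing in $y$ and vanishes at $y=x$. Proposition~\ref{prop:monge} applies. \qed

\subsection{The common descent direction}

\paragraph{Proof of Proposition~\ref{prop:identity}.}
The products $g(x)(1-g(y))$ and $g(y)(1-g(x))$ have difference $g(x)-g(y)$ and ratio $e^{\beta(x-y)}$. Their sum is therefore $(g(x)-g(y))\coth(\beta(x-y)/2)$ for $x\ne y$. Using $g'=\beta g(1-g)$, we obtain
\begin{equation}
\begin{split}
g^{[1]}(x,y)\,K(x-y)&=\frac\beta2\big[g(x)(1-g(y))+g(y)(1-g(x))\big]\\
&=\frac{g'(x)+g'(y)}2+\frac\beta2\big(g(x)-g(y)\big)^2 .
\end{split}
\label{eq:scalar}
\end{equation}
This also holds at $x=y$. With $\Gam=g(\Hm)$, it says that
\[
Dg(\Hm)[\Kb\Dl]=\tfrac12\big(g'(\Hm)\Dl+\Dl\,g'(\Hm)\big)+\tfrac\beta2\,[\Gam,[\Gam,\Dl]].
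\]
Pair both sides with $\mathbf F=f(\Hm)-f(\Hs)$. The first term gives
\[
\tr\big(g'(\Hm)\Dl\mathbf F\big)=\sum_{i,j}g'(\lambda_i)\,(\uv_i^\top\Dl\vv_j)(\vv_j^\top\mathbf F\uv_i),
\]
which by \eqref{eq:mixed} is the first sum in \eqref{eq:identity}. For the second term, $\Gam$ commutes with $\Hm$ and $f(\Hm)$, so
\[
\big\langle\mathbf F,[\Gam,[\Gam,\Dl]]\big\rangle=\big\langle[\Gam,\mathbf F],[\Gam,\Dl]\big\rangle=\big\langle[\Gam,f(\Hs)],[\Gam,\Hs]\big\rangle .
\]
Written in the reference eigenbasis, this is the second sum. \qed

\subsection{Gradient domination}

\begin{lemma}[The full-axis cost]
\label{lem:cost}
On the full axis, $c$ is given by \eqref{eq:c}. It is even and strictly convex, $c(0)=0$, and
\begin{equation}
x^2\le3\,(|x|+5\sigma)\,c(x).
\label{eq:clower}
\end{equation}
Moreover, for all symmetric $\Hm$ and $\Ym$,
\begin{equation}
\Lp(\Hm+\Ym)\le L+\langle\Gm,\Ym\rangle+\|\Ym\|^2/(2\sigma).
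\label{eq:smooth}
\end{equation}
\end{lemma}

\begin{proof}
Let $p(t)=\sigma^{-1}s'(t/\sigma)$, an even probability density. By \eqref{eq:b},
\[
c''(x)=2\int p(t)\,p(t-x)\,dt\in(0,1/\sigma],\qquad c(0)=c'(0)=0 .
\]
For the Gaussian step, integrating twice gives \eqref{eq:c}. For the Fermi--Dirac step, integrate \eqref{eq:scalar} over the centre $t$ of $g$, with $\beta=1/\sigma$. Both $g^{[1]}(x,y)$ and $g'(x)$ integrate to $1$, so $K(x-y)=1+\beta c(x-y)/2$, which is \eqref{eq:c}.

For $x\ne0$, the function $q(E)=(f_E(x)-f_E(0))/x$ is the density of $\sigma Z+xU$. Here $Z$ has distribution function $s$, and $U$ is independent and uniform on $[0,1]$. Its standard deviation $d$ is at most $\pi\sigma/\sqrt3+|x|/\sqrt{12}$. By Chebyshev's inequality, an interval of length $2\sqrt3\,d$ carries mass at least $2/3$. Cauchy--Schwarz then gives $\int q^2\ge(4/9)/(2\sqrt3\,d)\ge1/(8d)$. Since $c(x)=x^2\int q^2$ and $8d\le3(|x|+5\sigma)$, \eqref{eq:clower} follows.

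Finally, Plancherel's theorem gives $c(x)=\int(1-\cos\omega x)\,w(\omega)\,d\omega$, with $w(\omega)=|\hat p(\omega)|^2/(\pi\omega^2)\ge0$ and $\int\omega^2w=c''(0)\le1/\sigma$. Hence
\[
\Lp(\Hm)=\int\Big(n-\operatorname{Re}\tr\big(e^{\mathrm i\omega\Hm}e^{-\mathrm i\omega\Hs}\big)\Big)\,w(\omega)\,d\omega .
\]
By Duhamel's formula, the second derivative of $e^{\mathrm i\omega(\Hm+t\Ym)}$ in $t$ is $-\omega^2$ times an average of products $\mathbf U_1\Ym\mathbf U_2\Ym\mathbf U_3$ with unitary $\mathbf U_a$. Its trace norm is thus at most $\omega^2\|\Ym\|^2$. So $t\mapsto\Lp(\Hm+t\Ym)-t^2\|\Ym\|^2/(2\sigma)$ is concave, which gives \eqref{eq:smooth}.
\end{proof}

Write $g_t(x)=1/(1+e^{-\beta(x-t)})$.

\begin{lemma}[A Gaussian step is almost a positive mixture]
\label{lem:mixture}
For every $\beta>0$ there is an integrable real function $\nu$ with $\Phi((x-E)/\sigma)=\int g_{E+t}(x)\,\nu(t)\,dt$ for all $x$ and $E$. Its negative part has mass
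\[
\xi:=\int\nu_-\le\exp\Big(\frac{\pi^2}{2\beta^2\sigma^2}-\frac{\beta^2\sigma^2}{8}\Big).
\]
\end{lemma}

\begin{proof}
Let $p$ be the centred normal density of variance $\sigma^2$, and set
\[
\nu(t)=\frac\beta{2\pi}\int_{-\pi/\beta}^{\pi/\beta}p(t+\mathrm iy)\,dy
=p(t)\,\frac\beta{2\pi}\int_{-\pi/\beta}^{\pi/\beta}e^{y^2/2\sigma^2}\cos\frac{ty}{\sigma^2}\,dy .
\]
Its Fourier transform is $\hat p(\omega)\sinh(\pi\omega/\beta)/(\pi\omega/\beta)$. The logistic density $g_0'$ has Fourier transform $(\pi\omega/\beta)/\sinh(\pi\omega/\beta)$. Hence $g_0'*\nu=p$, and integration gives the mixture formula.

The cosine is nonnegative when $|t|\le\beta\sigma^2/2$, so $\nu\ge0$ there. Everywhere, $|\nu|\le e^{\pi^2/(2\beta^2\sigma^2)}p$. The mass of $p$ outside that interval is at most $e^{-\beta^2\sigma^2/8}$.
\end{proof}

\begin{lemma}[Descent inequality]
\label{lem:descent}
Let $\Hm$ and $\Hs$ have spectra in $I$. For the Fermi--Dirac step put $\beta=1/\sigma$ and $\xi=0$. For the Gaussian step take any $\beta>0$, with $\xi$ as in Lemma~\ref{lem:mixture}. Then
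\begin{equation}
\langle\Gm,\Kb\Dl\rangle\ \ge\ \sum_{i,j}(\lambda_i-\eps_j)\,b(\lambda_i,\eps_j)\,\pi_{ij}\ -\ \xi\,C_\beta W\|\Dl\|^2,
\label{eq:descent}
\end{equation}
where $C_\beta=\beta^2/6$ on the full axis and $C_\beta=\beta^3m(\R)/16$ for finite $m$. Moreover $\|\Kb\Ym\|\le\Lambda\|\Ym\|$ for all $\Ym$, with $\Lambda^2=1+\beta^2W^2/4$.
\end{lemma}

\begin{proof}
In both cases $f_E=\int g_{E+t}\,\nu(dt)$, where $\nu$ is the unit mass at $0$ for the Fermi--Dirac step. By \eqref{eq:closed},
\[
\langle\Gm,\Kb\Dl\rangle=2\iint\big\langle f_E(\Hm)-f_E(\Hs),\,Dg_{E+t}(\Hm)[\Kb\Dl]\big\rangle\,\nu(dt)\,m(dE).
\]
The integral converges absolutely, because $\|f_E(\Hm)-f_E(\Hs)\|$ is bounded and decays exponentially in $|E|$. Apply Proposition~\ref{prop:identity} with $f=f_E$ and $g=g_{E+t}$. Since $\int g_{E+t}'\,\nu(dt)=f_E'$, the first sum integrates, by \eqref{eq:b}, to the first term of \eqref{eq:descent}. The second contributes $\beta\iint T(E,t)\,\nu(dt)\,m(dE)$, where
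\[
T(E,t)=\sum_{j,l}\big(f_E(\eps_j)-f_E(\eps_l)\big)(\eps_j-\eps_l)\big(\vv_j^\top g_{E+t}(\Hm)\vv_l\big)^2\ \ge\ 0 .
\]
Only the negative part of $\nu$ can therefore lower the total.

Each coefficient in $T$ is at most $W$ and vanishes for $j=l$. The matrix $g_{E+t}(\Hs)$ is diagonal in the reference eigenbasis, so
\[
T(E,t)\le W\,\|g_{E+t}(\Hm)-g_{E+t}(\Hs)\|^2 .
\]
For finite $m$, \eqref{eq:mixed} and $g'\le\beta/4$ bound the squared norm by $\beta^2\|\Dl\|^2/16$. On the full axis, its integral over $E$ is the Fermi--Dirac loss of width $1/\beta$. The cost of that loss is $x\coth(\beta x/2)-2/\beta\le\beta x^2/6$, so the integral is at most $\beta\|\Dl\|^2/6$. This proves \eqref{eq:descent}.

The bound on $\Kb$ follows from $y^2\coth^2y=y^2+y^2/\sinh^2y\le y^2+1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
Suppose first that the spectrum of $\Hm$ lies in $I$. Since $|\lambda_i-\eps_j|+5\sigma\le2W$, summing \eqref{eq:clower} against $\pi_{ij}$ gives
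\begin{equation}
\|\Dl\|^2\le6WL .
\label{eq:DL}
\end{equation}
Convexity gives $xc'(x)\ge c(x)$, so the first term of \eqref{eq:descent} is at least $L$. Thus
\[
\langle\Gm,\Kb\Dl\rangle\ge(1-\xi\beta^2W^2)\,L,\qquad \|\Kb\Dl\|^2\le6\Lambda^2WL .
\]

For the Fermi--Dirac step, $\xi=0$ and $\Lambda^2=1+R^2/4\le R^2/3$. Cauchy--Schwarz gives $\|\Gm\|^2\ge L/(2WR^2)$.

For the Gaussian step take $\beta^2\sigma^2=40\log R$. Since $R\ge6$, Lemma~\ref{lem:mixture} gives
\[
\xi\beta^2W^2\le e^{\pi^2/(80\log R)}\,\frac{40\log R}{R^3}<\frac12 .
\]
Also $\Lambda^2=1+10R^2\log R\le10.1R^2\log R$. Hence $\|\Gm\|^2\ge L/(24\Lambda^2W)\ge L/(250WR^2\log R)$. For later use, we record that for both steps, with these values of $\beta$,
\begin{equation}
\langle\Gm,\Kb\Dl\rangle\ge L/2 .
\label{eq:star}
\end{equation}

Now suppose some $\lambda_i$ lies outside $I$. The differences $\lambda_i-\eps_j$ all have the same sign and size at least $3\sigma$. By \eqref{eq:grad}, $|G_{ii}|\ge c'(3\sigma)$. This equals $\erf(3/2)>0.96$ for the Gaussian step, and $\coth\frac32-\frac32/\sinh^2\frac32>0.77$ for the Fermi--Dirac step. \qed

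\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
On the full axis, enlarge $I$ by $3\sigma$ at each end and use part~(iii). For finite $m$, let
\[
\alpha=\min_{x,y\in I}\ 2\int f_E'(x)\,f_E^{[1]}(x,y)\,m(dE).
\]
This is the minimum of a positive continuous function on a compact set, so $\alpha>0$. By \eqref{eq:b}, the first term of \eqref{eq:descent} is at least $\alpha\|\Dl\|^2$.

Choose $\beta$ so that $\xi C_\beta W\le\alpha/2$. This is automatic for the Fermi--Dirac step, and holds for large $\beta$ by Lemma~\ref{lem:mixture} for the Gaussian step. Then $\|\Gm\|\ge\alpha\|\Dl\|/(2\Lambda)$. Since $f_E'\le1/\sigma$, we also have $L\le m(\R)\|\Dl\|^2/\sigma^2$. So \eqref{eq:PL} holds with $\kappa=4\Lambda^2m(\R)/(\alpha\sigma)^2$. None of these quantities depends on $n$ or $\Hs$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(iv).}
The bound on $\|\Dl\|$ is \eqref{eq:DL}. By Birkhoff's theorem, $(\pi_{ij})$ is an average of permutation matrices. For a convex cost on the line the sorted matching is optimal, which gives the eigenvalue bound.

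For the projectors, put $q=\sum_{i\le n_o<j}\pi_{ij}$. Double stochasticity gives $q=\sum_{j\le n_o<i}\pi_{ij}$ and $\|\Pj-\Pj^\star\|^2=2q$. Let $t=\lambda_{n_o}$. In the first group of pairs, $\eps_j-\lambda_i\ge\eps_{n_o+1}-t$. In the second, $\lambda_i-\eps_j\ge t-\eps_{n_o}$. Since $c$ is convex and increasing on $[0,\infty)$,
\[
L\ge q\,\big[c\big((\eps_{n_o+1}-t)_+\big)+c\big((t-\eps_{n_o})_+\big)\big]\ge2q\,c(\gamma/2). \tag*{\qed}
\]

\subsection{Convergence of training}

\paragraph{Proof of Theorem~\ref{thm:train}.}
(a) The loss is smooth, so the flow exists locally. Let $h(x)=\operatorname{dist}(x,I)^2$. Along the flow,
\[
\frac{d}{dt}\tr h(\Hm)=-\sum_ih'(\lambda_i)\,G_{ii}\le0,
\]
because by \eqref{eq:grad}, $G_{ii}$ is positive for $\lambda_i$ above $I$ and negative for $\lambda_i$ below $I$. So the spectrum stays in $I$, and the flow exists for all time. By \eqref{eq:PL}, $\dot L=-\|\Gm\|^2\le-L/\kappa$. The trajectory lies in a compact set on which $\Hs$ is the only zero of the loss, so it converges to $\Hs$.

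(b) By \eqref{eq:smooth}, the gradient step lowers the loss by at least $\sigma\|\Gm\|^2/2\ge\sigma L/(2\kappa)$. Clipping keeps the eigenvectors and does not increase any $|\lambda_i-\eps_j|$. By \eqref{eq:closed}, it does not increase the loss.

(c) The gradient $\Gm$ is block diagonal, so $\|\dot\theta\|\ge\sqrt\tau\,\|\Gm\|$ inside the ball. By Theorem~\ref{thm:main}(iii), $\|\Gm\|^2\ge\min\{L/\kappa,9/16\}$ for every $\Hm$. Put $\Psi(L)=2\sqrt{\kappa L}+\frac43L$, so that $\Psi'(L)\|\Gm\|\ge1$ while $L>0$. Since $\dot L=-\|\dot\theta\|^2$,
\[
-\frac{d}{dt}\Psi(L)\ge\sqrt\tau\,\|\dot\theta\|,\qquad
-\frac{d}{dt}\big(\kappa\log L+2L\big)\ge\tau\Big(\frac\kappa L+2\Big)\|\Gm\|^2\ge\tau .
\]
By the first inequality the path has length at most $\Psi(L_0)/\sqrt\tau$, so it stays in the ball and converges. The second gives the time bound and shows that $L\to0$.

(d) Write $L$, $\Gm$ and $\Dl$ for the current molecule and parameters. Then $\mathbf J_{z_t}(\theta_t-\theta^\star)=\Dl$. Taking $\Ym=-\sigma\Gm$ in \eqref{eq:smooth} gives $\|\Gm\|^2\le2L/\sigma$. Projection onto $\Theta$ does not increase the distance to $\theta^\star$, and $\Kb$ is self-adjoint. By \eqref{eq:star},
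\[
\|\theta_{t+1}-\theta^\star\|^2-\|\theta_t-\theta^\star\|^2
\le-2\eta\,\langle\Gm,\Kb\Dl\rangle+\eta^2M^2\Lambda^2\|\Gm\|^2
\le-\eta L+\tfrac12\eta L .
\]
Summing over $t$ gives the claim. \qed

\subsection{Traps of the cumulative LDOS loss}

A small closed ball around a strict local minimizer other than $\Hs$ is a trap. It remains a trap for all losses uniformly close on that ball. The last sentence of Theorem~\ref{thm:traps} is (F2).

\paragraph{Proof of Theorem~\ref{thm:traps}(i).}
Let $\phi_1,\phi_2$ be the normalized Gaussians, and write their overlap as $z^2$, with $0<z<1$. Measure quartic integrals in units of $\int\phi_1^4$. Completing the square gives $\int\phi_1^3\phi_2=z^3$ and $\int\phi_1^2\phi_2^2=z^4$. The reference orbitals are $\psi_\pm=(\phi_1\pm\phi_2)/\sqrt{2(1\pm z^2)}$, and
\[
\int\psi_+^2\psi_-^2=\frac12,\qquad
\int\psi_+^4=\frac{1+4z^3+3z^4}{2(1+z^2)^2}<1,\qquad
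\int\psi_-^4=\frac{1+2z+3z^2}{2(1+z)^2}<1 .
\]
The two inequalities reduce to $1-z^4+4z^2(1-z)>0$ and $z^2<1+2z$.

Call these orbitals $\psi_1^\star,\psi_2^\star$ in order of energy, and put $q_j=\int(\psi_j^\star)^4$. Then
\[
d_0:=\int\big((\psi_1^\star)^2-(\psi_2^\star)^2\big)^2=q_1+q_2-1<\min(q_1,q_2)<1 .
\]
Near the exchanged matrix, use the coordinates $(\lambda_1,\lambda_2,\theta)$, with
\[
\psi_1=\cos\theta\,\psi_2^\star+\sin\theta\,\psi_1^\star,\qquad \psi_2=\cos\theta\,\psi_1^\star-\sin\theta\,\psi_2^\star .
\]

Consider first the loss with sharp steps, $\sigma=0$. On the middle interval from $\max(\lambda_1,\eps_1)$ to $\min(\lambda_2,\eps_2)$, the mismatch is $\psi_1^2-(\psi_1^\star)^2$. By parity, its squared integral is
\[
d(\theta)=d_0\cos^4\theta+2\sin^2\theta\cos^2\theta=d_0+2(1-d_0)\theta^2+O(\theta^4).
\]
Between $\lambda_j$ and $\eps_j$, the mismatch is $\pm\psi_j^2$ or $\pm(\psi_j^\star)^2$. For $j=2$ this uses $\psi_1^2+\psi_2^2=(\psi_1^\star)^2+(\psi_2^\star)^2$. For small $\theta$, its squared integral therefore exceeds $d(\theta)+\zeta$ for some fixed $\zeta>0$. At all other energies the mismatch vanishes.

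The middle interval has length at least $\eps_2-\eps_1-|\lambda_1-\eps_1|-|\lambda_2-\eps_2|$. The sharp loss is thus at least
\[
(\eps_2-\eps_1)\,d(\theta)+\zeta\big(|\lambda_1-\eps_1|+|\lambda_2-\eps_2|\big),
\]
with equality at the exchanged matrix, which is therefore a strict local minimizer. Smoothing changes $N$ by $O(\sqrt\sigma)$ in $L^2(\R^3\times J)$, uniformly in $\Hm$. So the trap persists for small $\sigma$. \qed

\paragraph{Proof of Theorem~\ref{thm:traps}(ii).}
Put the atom at the origin. Combine the radial parts of its two $p$ shells into $h_1,h_2$ such that $xh_1,yh_1,xh_2,yh_2$ are orthonormal, and let $V$ be their span. Let $\Pj_\pm$ project onto the span of the orthonormal pair
\[
(xh_1\pm yh_2)/\sqrt2,\qquad (yh_1\mp xh_2)/\sqrt2 .
\]
These two projectors are orthogonal and add up to the projector $\Id_V$ onto $V$. Call $\boldsymbol\chi(\rv)^\top\mathbf A\boldsymbol\chi(\rv)$ the density of a matrix $\mathbf A$. Both projectors have density $\frac12(x^2+y^2)(h_1^2+h_2^2)$.

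Choose $e_1\ne e_2$, and an operator $\mathbf A$ on $V^\perp$ whose eigenvalues are simple and differ from $e_1,e_2$. Put $\Hm^\pm=e_1\Pj_\pm+e_2\Pj_\mp+\mathbf A$. Then $N[\Hm^-]=N[\Hm^+]$. We claim that for the reference $\Hm^+$, these two matrices are the only zeros of $\Lcum$.

Let $\Hm$ be a zero. By (F1), the eigenprojectors of $\Hm$ and $\Hm^+$ at each energy have equal densities, and hence, by integration, equal ranks. Two real-analytic orbitals with equal squares agree up to sign, so the projectors of rank one coincide. Thus $\Hm=e_1\Pj+e_2(\Id_V-\Pj)+\mathbf A$, where $\Pj$ is a projector on $V$ and $\Pj-\Pj_+$ has zero density.

The symmetric operators on $V$ form a space of dimension ten. Their densities span the products of $\{h_1^2,h_1h_2,h_2^2\}$ with $\{x^2,xy,y^2\}$. These nine products are linearly independent, because the ratio $h_1/h_2$ is analytic and not constant where it is defined. So the operators with zero density form the line spanned by $\Pj_+-\Pj_-$. Hence $\Pj=(1-t)\Pj_++t\Pj_-$, which is a projector only for $t\in\{0,1\}$. This proves the claim.

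A small ball around $\Hm^-$ is therefore a trap for the reference $\Hm^+$. By continuity, it is a trap for all nearby references. \qed

\paragraph{Proof of Theorem~\ref{thm:traps}(iii).}
As $t\to\infty$, $\mathbf S\to\Id$, and every integral of four basis functions that are not all equal tends to zero. So $\Lcum$ converges, uniformly on compact sets, to a positive multiple of
\[
\mathcal L_\infty(\Hm)=\int_J\sum_\mu\big(f_E(\Hm)-f_E(\Hs)\big)_{\mu\mu}^2\,dE ,
\]
where $\mu$ labels the basis functions.

At a zero of $\mathcal L_\infty$, (F1) shows that corresponding eigenprojectors of $\Hm$ and $\Hs$ have the same diagonal. The eigenvalues are then the same and simple, and the eigenvectors agree up to the signs of their entries. Hence $\mathcal L_\infty$ has finitely many zeros, and each is a strict minimizer.

The zeros include $\mathbf D\Hs\mathbf D$ for every diagonal sign matrix $\mathbf D$. Since the graph is connected, two of these coincide only if their sign matrices are equal or opposite. This gives $2^{n-1}-1$ zeros other than $\Hs$. Small disjoint balls around them are traps for $\mathcal L_\infty$, and hence for $\Lcum$ when $t$ is large. \qed

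\section{Limitations and Future Work}
\label{app:limits}

The constants are worst-case bounds. For an all-electron spectrum with the smoothing used by \citet{sun2026}, $R$ is about $10^3$, and the step counts in Theorem~\ref{thm:train}(b) are too large to serve as practical estimates. The case $n=1$ shows that $\kappa$ must grow at least linearly in $W$. We do not know whether the additional factor $R^2$ is needed.

Theorem~\ref{thm:main} concerns the loss as a function of the matrix. A restricted model can introduce local minima of its own, which is why Theorem~\ref{thm:train} assumes either a well-conditioned Jacobian or a realizable linear model with a reweighted gradient. Adding squared WALoss preserves uniqueness of the critical point, but we have not proved this for an element-wise term in the non-orthogonal basis.

Finally, Theorem~\ref{thm:traps} shows that traps exist, not how often training meets them. A pretrained model may already lie in the correct basin, which would be consistent with the success of the LDOS loss in fine-tuning. Comparing the two losses in training from scratch is the natural experiment.

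\end{document}
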